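# Gradient Low-Rank Projection Changes the Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore saves memory by showing the optimizer only the leading singular directions of a stochastic gradient. Its gap to full-parameter training is usually attributed to bias, but the known counterexamples rely on degenerate noise and do not say how large the gap should be otherwise. We determine the gap in the noisy quadratic model with power-law exponents $a$ for the curvature and $b$ for the target. With $N$ effective samples, full gradients give loss $N^{-(b-1)/b}$, up to logarithms. We prove that rank-$r$ GaLore cannot beat $(Nr^{2a})^{-(b-1)/(a+b)}$ with any base optimizer or refresh schedule that keeps the training loss bounded. When $a=b$ and the rank is fixed, the exponent is halved. For a dyadic spectrum and $a\le b\le 2a$, GaLore with SGD attains this bound. Random projection also loses the exponent, although it is unbiased. In contrast, the debiasing rule behind GUM restores the full exponent with SGD, and GUM itself has a better exponent than fixed-rank GaLore with any such optimizer. The main tool is a sharp bound on the Fisher information in a truncated SVD.

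## 1 Introduction

Optimizer states take a large share of the memory used to train language models. GaLore (Zhao et al., 2024) reduces this cost by periodically computing the top $r$ left singular vectors $P$ of a stochastic gradient, and running a base optimizer on $P^\top G_t$.

Pan et al. (2025) attribute the resulting loss of quality to the bias of this projection. Their algorithm GUM updates a layer with the complementary gradient $(I-PP^\top)G_t$ with probability $q$, and it outperforms GaLore in their experiments. Their convergence theorem holds for any projector. Their evidence that GaLore can fail is the example of He et al. (2025), in which the noise is exactly orthogonal to the true gradient. The basic question therefore remains: under nondegenerate noise, does projection cost a constant factor, or does the gap grow with scale?

We show that it grows. The cause is a loss of information, which no base optimizer can repair. Our contributions are as follows.

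- **A lower bound for every base optimizer.** Theorem 1 covers Adam, Muon and all other update rules, even with unlimited memory and computation.
- **The exact law in samples and rank.** Theorem 2 shows that GaLore with SGD attains the bound. Keeping the full-parameter law requires rank about $N^{1/(2b)}$.
- **A provable benefit of debiasing.** Theorems 3 and 4 show that the complementary update improves the exponent. At equal expected memory and fixed width $d$, debiasing reduces the sample overhead from at least $(d/r)^{2a}$ to at most $d/r$.

**Table 1.** Loss, up to logarithms, under the assumptions of Section 4. The middle column takes $d\ge2N^{1/b}$ and $r\le N^{1/(2b)}$. The last column takes $N\ge d^{2a+2b}$.

| Method | Wide layer | Fixed width |
|---|---|---|
| Full gradients | $N^{-\frac{b-1}{b}}$ | $d^2/N$ |
| GaLore, any stable optimizer | $\ge(Nr^{2a})^{-\frac{b-1}{a+b}}$, attained | $\ge(d/r)^{2a}\,d^2/N$ |
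| Random projection, any optimizer | $\ge(Nr^{a})^{-\frac{b-1}{a+b}}$ | $\ge(d/r)^{a}\,d^2/N$ |
| Debiased SGD | $\le(qN)^{-\frac{b-1}{b}}$ | $\le q^{-1}d^2/N$ |
| GUM, constant $q$ | $\le N^{-\frac{b-1}{a'+b}}$ with $a'<a$ | |

## 2 Related Work

**Low-Rank Projection Methods.** He et al. (2025) prove that GaLore can fail for every base optimizer under degenerate noise, and that it converges with large batches or isotropic noise. They propose GoLore, which uses uniformly random projectors. Later methods obtain stationarity guarantees through sampled complementary updates (Pan et al., 2025), residual correction (Yang et al., 2026), or a mixture of principal and random directions (Bai et al., 2026). Thomas (2026) reports that the top-$r$ gradient subspace of language models is poorly identified. To our knowledge, the scaling law of SVD projection has not been determined before.

**Scaling Laws in Quadratic Models.** Our model combines the noisy quadratic model (Zhang et al., 2019) with Kronecker curvature (Martens and Grosse, 2015). Power-law assumptions are standard in regression (Caponnetto and De Vito, 2007; Lin et al., 2024), and Zhang et al. (2026) derive scaling laws for low-precision training. The use of geometrically decaying steps follows Ge et al. (2019).

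**Information Under Compression.** Barnes et al. (2020) combine bounds on the Fisher information of compressed samples with the van Trees inequality, and we follow this strategy. Their bounds count bits. A truncated SVD is real-valued and depends on the sample it compresses, so it needs a different argument.

## 3 Algorithms

Let $G_t$ be a stochastic gradient at $W_t\in\mathbb R^{d\times d}$. Write $[G]_r$ for the rank-$r$ SVD truncation of $G$, and $\mathrm{msign}(G)=UV^\top$ for its compact SVD.

**Definition 1 (Projected algorithm).** At each step $t=0,\dots,T-1$, a rank-$r$ projected algorithm chooses $W_t$ and one of two actions.

- *Refresh:* it receives $[G_t]_r$.
- *Reuse:* it selects an earlier refresh, with left and right singular bases $P,V\in\mathbb R^{d\times r}$, and receives $P^\top G_t$ or $G_tV$.

Its choices and its output $\widehat W$ are arbitrary measurable functions of what it has received and of private randomness.

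This class contains GaLore with any base optimizer, step sizes, refresh schedule and treatment of old optimizer states. The updates need not have low rank.

For upper bounds, we take $W_0=0$ and refresh at every step. Then $W_{t+1}-W_t$ is a negative multiple of the following direction, where $0<q\le1/2$.

| Method | With probability $1-q$ | With probability $q$ |
|---|---|---|
| GaLore-SGD | $[G_t]_r$ | $[G_t]_r$ |
| Debiased SGD | $[G_t]_r/(1-q)$ | $(G_t-[G_t]_r)/q$ |
| GUM | $\mathrm{msign}([G_t]_r)$ | $\mathrm{msign}(G_t-[G_t]_r)$ |

The last two rows are Algorithm 3 of Pan et al. (2025) with SGD, and their Algorithm 2 with exact orthogonalization, both with period $K=1$.

## 4 Convergence Analysis

Fix $a,b>1$.

**Assumption 1 (Curvature).** The loss is $f(W)=\frac12\|A^{1/2}(W-W^\star)A^{1/2}\|_F^2$, where $A=\mathrm{diag}(\lambda_j)$ and $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$.

**Assumption 2 (Gradient noise).** $G_t=\nabla f(W_t)+\sigma A^{1/2}Z_tA^{1/2}$, where the $Z_t$ are independent standard Gaussian matrices.

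**Assumption 3 (Target).** The matrix $\Theta=A^{1/2}W^\star A^{1/2}$ satisfies $|\Theta_{jk}|\le(jk)^{-b/2}$.

Thus the noise covariance has full rank and is proportional to the Hessian. Taking $A$ diagonal loses no generality, because the SVD commutes with rotations. Algorithms may know everything except $\Theta$.

Put $N=T/\sigma^2$, assumed at least $1$, and $L=\log(2dT)$. Constants $c,C$ depend only on $a,b,c_1,c_2$. We write $x\lesssim y$ for $x\le CL^Cy$.

Call an algorithm *$R$-stable* if, for every target, $\max_{t<T}f(W_t)\le\sigma^2R$ with probability at least $0.99$. This excludes queries so far from the optimum that the algorithm can dictate the singular vectors. For fixed $\sigma$, any algorithm with bounded training loss is $R$-stable with $R=O(r+L)$.

**Theorem 1 (Lower bound).** Under Assumptions 1–3, let $R\ge\max\{r,L,\sigma^{-2}\}$ and let $1\le p\le d/2$ be an integer. For every $R$-stable rank-$r$ projected algorithm there is a target for which, with probability at least $0.01$,

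$$
f(\widehat W)\ \ge\ c\,p^2\min\Big\{p^{-2b},\ \frac{\max\{1,p/R\}^{2a}}{L^2N}\Big\}.\tag{1}
$$

In particular, if $R\le N^{1/(2b)}\le d/2$, a suitable $p$ gives

$$
f(\widehat W)\ \ge\ cL^{-2}\,(NR^{2a})^{-\frac{b-1}{a+b}}.\tag{2}
$$

Suppose instead that each refresh draws a uniformly random $P$, and that the algorithm receives only these bases and products $P^\top G_t$. Then, without stability and for every integer $1\le p'\le d$, the conclusion holds with the right side of (1) replaced by

$$
c\,pp'\min\big\{(pp')^{-b},\ \max\{1,p/R\}^{a}/N\big\}.\tag{3}
$$

For the upper bounds we use a dyadic spectrum and a noise-dominated regime.

**Assumption 4.** The width $d$ is a power of two, and $\lambda_j$ is nonincreasing and constant on the blocks $\{1,2\},\{3,4\},\{5,\dots,8\},\dots$. Moreover, $d\ge C_0(r+L^2)$ and $\sigma\ge L^{C_0}$ for a sufficiently large constant $C_0$.

In Theorems 2–4, Assumptions 1–4 hold. The step sizes are deterministic and are given in the proofs. Each conclusion holds for every target with probability at least $1-1/(dT)$.

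**Theorem 2 (GaLore attains the bound).** If $a\le b\le2a$, GaLore-SGD satisfies $\max_tf(W_t)\le\sigma^2$ and

$$
f(W_T)\lesssim(Nr^{2a})^{-\frac{b-1}{a+b}}+N^{-\frac{b-1}{b}}.
$$

**Theorem 3 (Debiasing restores the exponent).** If $a\le b\le2a$ and $qN\ge1$, debiased SGD satisfies

$$
f(W_T)\lesssim\min\big\{(qN)^{-\frac{b-1}{b}},\ d^2/(qN)\big\}.
$$

**Theorem 4 (GUM improves on GaLore).** Let $1<b\le2a$, and allow the constants to depend on $q$. Then GUM satisfies

$$
f(W_T)\lesssim N^{-\frac{b-1}{a'+b}},\qquad a'=\max\Big\{a-1,\ \frac{2a-1}{2a+1}\Big\}<a.
$$

The proofs are in Appendices A and B. We make three observations.

First, GaLore's law is a weighted geometric mean:

$$
(Nr^{2a})^{-\frac{b-1}{a+b}}=\big(r^{2-2b}\big)^{\frac a{a+b}}\big(N^{-\frac{b-1}b}\big)^{\frac b{a+b}}.
$$

Here $r^{2-2b}$ is the worst-case loss left by fitting only the first $r$ rows and columns of the target. The quantity $N^{-(b-1)/b}$ is the optimal full-gradient loss, by Theorem 1 with $r=d$ and Theorem 3 with $q=1/2$. Switching subspaces therefore takes GaLore only part of the way from a fixed low-rank model to full-parameter training.

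Second, the power $2a$ has a simple intuition when $r=1$. The leading singular vector of a noisy gradient has $j$-th coordinate about $\sqrt{\lambda_j}$, and row $j$ of the gradient carries another factor $\sqrt{\lambda_j}$. The projection mixes this row with noise of order one from the first rows. Its information is thus multiplied by $\lambda_j^2$. The difficult case is a refresh, where the projector depends on the sample being projected.

Third, unbiasedness alone does not explain the benefit of debiasing. A rescaled random projection is unbiased, yet (3) with $p'=1$ gives the same loss of exponent. The complementary update helps because it passes on the weak rows after the dominant noise has been removed.

A constant $q$ uses more memory than a fixed rank. For a comparison at equal expected memory $O(rd)$, take $q=r/d$ in the last column of Table 1. The lower bounds there follow from $p=p'=\lfloor d/2\rfloor$.

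## 5 Conclusions

In the power-law noisy quadratic model, SVD projection changes the scaling exponent, and changing the base optimizer cannot undo this. The resulting dependence on samples and rank is sharp up to logarithms. Sampled complementary updates recover the discarded information, which gives a quantitative reason for debiasing.

## A Proof of Theorem 1

Set $X=\sigma^{-1}A^{1/2}(W-W^\star)A^{1/2}$, so that $f(W)=\sigma^2\|X\|_F^2/2$. After dividing the gradient by $\sigma$,

$$
G=A^{1/2}YA^{1/2},\qquad Y=X+Z.
$$

Let $(s_i,u_i,v_i)$ be the singular triples of $G$ in decreasing order, and let $U_m,V_m$ hold the first $m$ singular vectors. Write $E_J$ for the coordinate projector onto $J$. Define

$$
S_\rho=\mathrm{diag}\big(\min\{1,\rho/j\}^{a/2}\big).
$$

Since $a>1$, we have $\|S_\rho\|_F^2\le C\rho$.

We use Gaussian concentration and two standard inequalities. Chevet's inequality gives $\mathbb E\|SZS\|_{\rm op}\le2\|S\|_F\|S\|_{\rm op}$ for diagonal $S$. Gordon's inequality (Gordon, 1988) states that, for a standard Gaussian matrix $Z'$ with $n$ rows and a set of unit vectors with Gaussian width $w$, the infimum of $\|Z'z\|$ over the set is at least $\sqrt{n-1}-w-t$ with probability at least $1-e^{-t^2/2}$.

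### A.1 Location of the singular vectors

**Lemma 1 (Localization).** Let $R$ be an integer with $CL\le R\le d/C$, let $\|X\|_F\le\sqrt R/4$, and put $\tau=\tau_R=c_0R^{1/2-a}$ for a small constant $c_0$. On an event $\mathcal E_R$ of probability at least $1-e^{-cR}$, the following hold for both $G$ and $G^\top$.

(a) $s_R\ge2\tau$ and $s_d<\tau$, and $s_{2\rho+1}\le C\rho^{1/2-a}$ for $\rho\ge R$. At most $CR$ singular values are at least $\tau$. If $s_m\ge\tau$, then $\sum_{l>m}s_l^2\le CRs_m^2$.

(b) Every vector $v$ satisfies $\|S_R^{-1}A^{1/2}v\|\le CR^{-a/2}(\|v\|+\|Gv\|/\tau)$.

(c) Let $\mathcal U=\mathrm{span}\{u_i:s_i\ge\tau\}$. Every unit $u\in\mathcal U$ satisfies $\|u_{\ge\rho}\|\le C(R/\rho)^{(a-1)/2}$ for all $\rho\ge1$, and $\|A^{1/2}u\|\ge cR^{-a/2}$.

(d) If $\Pi$ is the orthogonal projector onto a subspace of $A^{1/2}\mathcal U$ and $J=\{p+1,\dots,2p\}$, then

$$
\|S_R^{-1}\Pi\|_{\rm op}\le C,\qquad\|E_J\Pi\|_{\rm op}\le C(R/p)^{a-1/2},\qquad\|E_J\Pi\|_F^2\le Cp(R/p)^{2a}.
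$$

*Proof.* Let $\mathcal E_R$ be the event that

$$
\|S_\rho ZS_\rho\|_{\rm op}\le C\sqrt\rho,\qquad\|S_\rho ZS_\rho\|_F\le C\rho\qquad(R\le\rho\le d),\tag{4}
$$

and that the upper-left $4R\times R$ and $R\times4R$ corners of $Z$ have least singular value at least $3\sqrt R/4$. The cited inequalities and a union bound give its probability. On this event, $Y$ also satisfies (4), and its two corners have least singular value at least $\sqrt R/2$.

(a) The corner gives $s_R\ge cR^{-a}\sqrt R\ge2\tau$. Removing the first $\rho$ rows and columns changes $G$ by rank at most $2\rho$. By (4), the remainder has operator norm at most $C\rho^{1/2-a}$ and Frobenius norm at most $C\rho^{1-a}$. Taking $\rho$ a large multiple of $R$ gives the count and $s_d<\tau$. Taking $\rho=R$ gives $\sum_{l>m}s_l^2\le2Rs_m^2+CR\tau^2$.

(b) Put $w=S_R^{-1}A^{1/2}v$. Directly, $\|w_{>R}\|\le CR^{-a/2}\|v\|$. The first $4R$ rows of the identity $YS_Rw=A^{-1/2}Gv$ give

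$$
\tfrac12\sqrt R\,\|w_{\le R}\|\le CR^{a/2}\|Gv\|+C\sqrt R\,\|w_{>R}\|.
$$

Together these prove (b).

(c) Write $u=Gv$ with $\|v\|\le1/\tau$. By (b), $u=A^{1/2}YS_Rw$ with $\|w\|\le CR^{(a-1)/2}$. For $\rho\ge R$, (4) gives $\|u_{\ge\rho}\|\le C\rho^{-a/2}\sqrt\rho\,\|w\|$. For $\rho<R$ the claim is trivial. In particular, half the squared norm of $u$ lies in its first $CR$ coordinates, which bounds $\|A^{1/2}u\|$ from below.

(d) A unit vector in $A^{1/2}\mathcal U$ has the form $z=A^{1/2}u/\|A^{1/2}u\|$ with $u\in\mathcal U$ a unit vector. By (c), $|z_j|\le C(R/j)^{a/2}|u_j|$. This and the tail bound in (c) give the first two claims. The third follows because $\mathrm{rank}\,\Pi\le CR$. ∎

### A.2 Information in a truncated SVD

The score of a statistic of $X+Z$, with respect to $X$, is the conditional mean of $Z$ given that statistic. The next lemma therefore bounds the trace of the Fisher information on a block.

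**Lemma 2 (Information bound).** Under the hypotheses of Lemma 1, let $r\le R\le p\le d/2$ and $J=\{p+1,\dots,2p\}$. Then

$$
\mathbb E\,\big\|E_J\,\mathbb E[Z\mid[G]_r]\,E_J\big\|_F^2\le CL^2p^2(R/p)^{2a}.
$$

*Proof.* We integrate by parts along directions that leave $[G]_m$ unchanged. Averaging over $m\ge r$ removes the singularities caused by small spectral gaps.

**Step 1: Directions that preserve the truncation.** Let $\Pi_m,\Pi_m'$ be the orthogonal projectors onto the ranges of $A^{1/2}U_m$ and $A^{1/2}V_m$. Define an orthogonal projector on matrices by

$$
\mathcal N_m\Xi=(I-\Pi_m)\,\Xi\,(I-\Pi_m').
$$

Fix $\Xi$. Moving $Y$ in direction $\mathcal N_m\Xi$ moves $G$ in direction $\Delta=A^{1/2}(\mathcal N_m\Xi)A^{1/2}$. We have $U_m^\top\Delta=0$ and $\Delta V_m=0$. Hence a small move leaves $[G]_m$ unchanged whenever $s_m>s_{m+1}$.

Divergence is invariant under linear changes of variables, so we compute it in the variable $G$. Use the basis $u_iv_l^\top$ at a point with distinct positive singular values. The field $\Delta$ depends only on the two leading singular subspaces. Directions with $i,l\le m$ or $i,l>m$ preserve these subspaces and contribute nothing.

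For $i\le m<l$, the direction $u_iv_l^\top$ changes $GG^\top$ at rate $s_l(u_iu_l^\top+u_lu_i^\top)$. Thus $\dot u_i=s_lu_l/(s_i^2-s_l^2)$. Differentiating $u_i^\top\Delta=0$ gives

$$
u_i^\top\dot\Delta v_l=-\frac{s_l}{s_i^2-s_l^2}\,u_l^\top\Delta v_l.
$$

The direction $u_lv_i^\top$ contributes the same amount. Consequently,

$$
\mathrm{div}\,\Delta=-\langle\Gamma_m,\Delta\rangle,\qquad\Gamma_m=\sum_{l>m}\Big(\sum_{i\le m}\frac{2s_l}{s_i^2-s_l^2}\Big)u_lv_l^\top.
$$

**Step 2: Averaging over the rank.** Put $F(s)=\min\{1,(s/\tau-1)_+\}$ and $\epsilon=d^{-a-1}$. For $r\le m<d$, let

$$
\omega_m=\big(F(s_m)-F(s_{m+1})-\epsilon\big)_+.
$$

Always $\sum_m\omega_m\le1$. On $\mathcal E_R$, telescoping gives $\sum_m\omega_m\ge1-d^{-a}$. If $\omega_m>0$, then

$$
s_m>\tau,\qquad s_{m+1}<2\tau,\qquad s_m-s_{m+1}>\epsilon\tau.
$$

For smooth compactly supported $g$, the field $g([G]_m)\,\omega_m\mathcal N_m\Xi$ is therefore bounded and Lipschitz.

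Along $\Delta$, both $g([G]_m)$ and $s_m$ are constant, while $s_{m+1}$ changes at rate $u_{m+1}^\top\Delta v_{m+1}$. Almost everywhere, the field thus has divergence $-g([G]_m)\langle B_m,\Delta\rangle$, where

$$
B_m=\omega_m\Gamma_m+\mathbf 1_{\{\omega_m>0\}}F'(s_{m+1})\,u_{m+1}v_{m+1}^\top.
$$

Gaussian integration by parts, for all $g$ and $\Xi$, yields

$$
\mathbb E\big[\mathcal N_m(\omega_mZ+A^{1/2}B_mA^{1/2})\ \big|\ [G]_m\big]=0.
$$

Almost surely $[G]_r$ is a function of $[G]_m$. Hence $\mathbb E[Z\mid[G]_r]=\mathbb E[\widetilde Z\mid[G]_r]$, where

$$
\widetilde Z=\Big(1-\sum_m\omega_m\Big)Z+\sum_m\omega_m(Z-\mathcal N_mZ)-\sum_m\mathcal N_m(A^{1/2}B_mA^{1/2}).\tag{5}
$$

By Jensen's inequality, it suffices to bound $\mathbb E\|E_J\widetilde ZE_J\|_F^2$.

**Step 3: The first two terms.** Work on $\mathcal E_R$. The first term of (5) has block norm at most $Cpd^{-a}$. For the second, write

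$$
Z-\mathcal N_mZ=\Pi_mZ+Z\Pi_m'-\Pi_mZ\Pi_m'.
$$

When $\omega_m>0$, Lemma 1(d) and (4) bound the operator norms of $\Pi_mZE_J$, $E_JZ\Pi_m'$ and $\Pi_mZ\Pi_m'$ by $C\sqrt p$. Also $\|E_J\Pi_m\|_F$ and $\|\Pi_m'E_J\|_F$ are at most $C\sqrt p\,(R/p)^a$. The second term therefore has block norm at most $Cp(R/p)^a$.

**Step 4: The divergence term.** Since $s_i^2-s_l^2\ge(s_i-s_{m+1})s_m$ for $i\le m<l$,

$$
\|\Gamma_m\|_F\le\frac{2(\sum_{l>m}s_l^2)^{1/2}}{s_m}\sum_{i\le m}\frac1{s_i-s_{m+1}}.\tag{6}
$$

Fix $i$ and put $x_m=F(s_i)-F(s_{m+1})$. For $m\ge i$ we have $s_i-s_{m+1}\ge\tau x_m$ and $\omega_m=(x_m-x_{m-1}-\epsilon)_+$. Hence

$$
\sum_{m\ge\max\{i,r\}}\frac{\omega_m}{s_i-s_{m+1}}\le\frac1\tau\int_\epsilon^1\frac{dx}x\le\frac{CL}\tau.\tag{7}
$$

By Lemma 1(a), only indices $i,m\le CR$ contribute, and the prefactor in (6) is at most $C\sqrt R$. Since $F'\le1/\tau$, we obtain

$$
\sum_m\|B_m\|_F\le CLR^{3/2}/\tau\le CLR^{1+a}.
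$$

The columns of $B_m$ are orthogonal to $U_m$, and its rows to $V_m$. If $\omega_m>0$, a unit vector $u\perp U_m$ has $\|G^\top u\|\le2\tau$. Lemma 1(b) then gives $\|A^{1/2}u\|\le CR^{-a/2}$, and so

$$
\|E_J(I-\Pi_m)A^{1/2}u\|\le Cp^{-a/2}+C(R/p)^{a-1/2}R^{-a/2}\le Cp^{-a/2}.
$$

The same holds on the right. The third term of (5) thus has block norm at most $CLp^{-a}R^{1+a}\le CLp(R/p)^a$.

Outside $\mathcal E_R$, the prefactor in (6) is at most $2\sqrt d$, and (7) still holds. Hence $\|\widetilde Z\|_F\le\|Z\|_F+d^CL$. This event contributes a negligible amount, because $R\ge CL$. ∎

### A.3 From information to loss

Let $J=\{p+1,\dots,2p\}$. Fix the entries of $\Theta$ outside $J\times J$ at any admissible values. Let $\Theta^0$ have these entries and vanish on the block. Draw the $n=p^2$ block entries independently with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$, where $\delta\le(2p)^{-b}$. Then $\|\Theta-\Theta^0\|_F\le1\le\sigma\sqrt R$.

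Modify the algorithm to stop before any query with $\|A^{1/2}W_tA^{1/2}-\Theta^0\|_F>3\sigma\sqrt R$. This rule does not depend on the unknown entries. By stability, it changes the run with probability at most $0.01$. Every remaining query has $\|X_t\|_F\le4\sqrt R$.

Condition on the private randomness. Given the past, the observation $o_t$ is a statistic of $X_t+Z_t$. Its likelihood is a conditional expectation of a Gaussian likelihood ratio, so it is positive and smooth in $\Theta$. The score of the transcript is

$$
-\sigma^{-1}\sum_t\mathbb E[Z_t\mid\text{past},o_t],
$$

whose summands are martingale differences. We bound their expected squared norms on the block.

For $p\le CR$, use the trivial bound $p^2$. Otherwise apply Lemmas 1 and 2 with a constant multiple of $R$. Lemma 2 handles a refresh.

At a reuse step with basis $P$, the conditional mean is $\Pi Z_t$, where $\Pi$ projects onto the range of $A^{1/2}P$. Given the past, its expected squared block norm is $p\|E_J\Pi\|_F^2$. By Lemma 1(d), this is at most $Cp^2(R/p)^{2a}$ for all earlier refreshes simultaneously, outside an event of probability $Te^{-cCR}\le d^{-2a}$. Right projections are symmetric.

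The Fisher information on the block therefore has trace at most $nI$, with

$$
I=CL^2N\min\{1,R/p\}^{2a}.
$$

Each coordinate of the prior has Fisher information $\pi^2/\delta^2$. The van Trees inequality (Gill and Levit, 1995) says that every estimator of the block has Bayes squared error at least $n/(I+\pi^2/\delta^2)$. Choose $\delta^2=\min\{(2p)^{-2b},1/(10I)\}$. The bound is then at least $n\delta^2/10$.

Estimate the block by clipping the entries of $A^{1/2}\widehat WA^{1/2}$ to $[-\delta,\delta]$. The squared error is at most $\min\{2f(\widehat W),4n\delta^2\}$. For the unmodified algorithm its mean is thus at least $0.06\,n\delta^2$, so it exceeds $0.01\,n\delta^2$ with probability at least $0.01$. Some target in the support of the prior satisfies the same bound. This proves (1), and $p=\lfloor(NR^{2a})^{1/(2a+2b)}\rfloor$ gives (2).

For uniformly random $P$, represent its range by a Gaussian matrix with rows $g_j\in\mathbb R^r$. If $p>CR$, then with probability $1-(dT)^{-C}$, for all $j\in J$,

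$$
\Pi_{jj}=\lambda_jg_j^\top\Big(\sum_i\lambda_ig_ig_i^\top\Big)^{-1}g_j\le C(R/p)^a.
$$

Indeed, $\|g_j\|^2\le CR$, and the first $CR$ terms of the sum have least eigenvalue at least $cR^{1-a}$. Thus $I=CN\min\{1,R/p\}^a$, whatever the queries are. The same argument on the block $J\times\{1,\dots,p'\}$, with $\delta\le(2pp')^{-b/2}$ and no stopping, proves (3). ∎

## B Proofs of Theorems 2–4

Assumption 4 holds throughout. Each method has the form

$$
X_{t+1}=X_t-\eta_t\Psi(X_t+Z_t),
$$

where $\Psi$ is its direction from Section 3, computed from the normalized $G$ and multiplied on both sides by $A^{1/2}$. For GUM, the step size in $W$ is $\sigma\eta_t$.

Write $\|\cdot\|_n$ for the $L^n$ norm, and put $D_{jk}=\mathbb E[\Psi_{jk}(Z)Z_{jk}]$. From now on,

$$
p=\sqrt{jk},\qquad\ell_x=\min\{1,r/x\}^a,\qquad\langle y\rangle=\max\{1,y\}.
$$

The number of pairs with $p\le x$ is $\lesssim x^2$.

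### B.1 Drift and noise

**Lemma 3 (Behavior at the optimum).** Let $2\le n\le CL$.

(a) For GaLore-SGD, $\|\Psi_{jk}(Z)\|_n\lesssim p^{-2a}$ and $p^{-2a}\ell_p\lesssim D_{jk}\lesssim p^{-2a}$.

(b) For GUM, let $h_{jk}=\max\{j,k\}^{-a}\min\{j,k\}^{-1/2}$. Both branches satisfy $\|\Psi_{jk}(Z)\|_n\lesssim h_{jk}$, and $qh_{jk}\lesssim D_{jk}\lesssim h_{jk}$.

*Proof.* By transposition, assume $j\le k$. Let $I,I'$ be the dyadic blocks containing $j,k$.

**Noise.** Apply Lemma 1 at all dyadic $R$ between $CL^2$ and $d/C$. Group the singular triples according to $\tau_R\le s_i<\tau_{R/2}$, with no upper limit in the first group and no lower limit in the last. There are $O(L)$ groups. Group $R$ has $\lesssim R$ members, with singular values $\lesssim R^{1/2-a}$. For the first group this uses $\|G\|_F\lesssim1$, which follows from (4).

By Lemma 1(b,c), a unit vector in the left span of group $R$ satisfies

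$$
\|u_I\|\lesssim\min\{(R/j)^{(a-1)/2},\,(j/R)^{a/2}\}.
$$

The second bound is trivial for the first group, and the first is trivial for the last group. The same holds on the right.

Any partial sum of the terms $s_iu_iv_i^\top$ in a group therefore has Frobenius norm on $I\times I'$

$$
\lesssim R^{1-a}\big(R^2/(jk)\big)^{(a-1)/2}=(jk)^{(1-a)/2}.
$$

A partial sum of the terms $u_iv_i^\top$ has rank $\lesssim\min\{R,j\}$ on this block. Use the first bound for $I'$. For $I$, use the first bound if $R\le j$ and the second otherwise. This gives Frobenius norm $\lesssim\sqrt j\,(j/k)^{(a-1)/2}$.

Now sum over groups. The exceptional event has probability at most $e^{-CL^2}$ and is negligible in $L^n$. The law of each direction is invariant under independent rotations of $I$ and $I'$. The $L^n$ norm of one entry is thus at most $Cn/\sqrt{jk}$ times that of the block's Frobenius norm. Multiplying by $\sqrt{\lambda_j\lambda_k}$ proves the moment bounds. Cauchy–Schwarz gives the upper bounds on $D_{jk}$.

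**Drift.** After averaging over the branch, each direction is the gradient of a convex function:

$$
\varphi=\tfrac12\sum_{i\le r}s_i^2\ \ \text{for GaLore-SGD},\qquad\varphi=q\|G\|_*+(1-2q)\sum_{i\le r}s_i\ \ \text{for GUM}.
$$

Gaussian integration by parts for monotone functions gives $D_{jk}\ge\lambda_j\lambda_k\,\mathbb E\,\partial_{jk}^2\varphi(G)$, with the almost-everywhere derivative. By Lemma 1(a), with high probability $s_i\lesssim i^{1/2-a}$ for all $i$.

For GaLore-SGD, $\varphi(G+\Delta)\ge\frac12\|U_r^\top(G+\Delta)\|_F^2$, with equality at $\Delta=0$. Hence $\partial_{jk}^2\varphi\ge\sum_{i\le r}u_i(j)^2$. Since $\ell_j\ge\ell_p$, it suffices to show that

$$
m_j:=\mathbb E\sum_{i\le r}u_i(j)^2\gtrsim\ell_j.
$$

Take $R=\lceil C(r+L)\rceil$. By Lemma 1(c,d), the vectors $A^{1/2}v_i$ with $i\le r$ have norm at least $cR^{-a/2}$. After normalization they lie in $\{z:\|S_R^{-1}z\|\le C\}$, a set of Gaussian width at most $C\sqrt R$. If $|I|$ is a large enough multiple of $R$, Gordon's inequality and $u_i=Gv_i/s_i$ give, with high probability,

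$$
\|(u_i)_I\|^2\ge c\lambda_j|I|R^{-a}/s_i^2.
$$

Summing over $r/2<i\le r$ and using symmetry within $I$ gives $m_j\gtrsim(r/j)^a$.

For the remaining $j$, it is enough that $m_j$ is nonincreasing. Consider

$$
\theta\mapsto\mathbb E\sum_{i\le r}\log s_i\big(\mathrm{diag}(e^\theta)ZA^{1/2}\big).
$$

This function is symmetric. It is convex because the sum is the logarithm of the operator norm of the $r$-th exterior power, hence a supremum of log-sum-exp functions. Its partial derivatives at $e^{\theta_j}=\sqrt{\lambda_j}$ are the $m_j$. The partial derivatives of a symmetric convex function are ordered as its arguments. This proves (a).

For GUM, the second derivative of the nuclear norm in direction $\Delta$ is

$$
\sum_{i<l}\frac{(u_i^\top\Delta v_l-u_l^\top\Delta v_i)^2}{s_i+s_l}.
$$

Keep only indices $i,l>|I|/4$, whose denominators are $\lesssim j^{1/2-a}$. Let $M,M'$ be the restrictions of $U_d^\top E_IU_d$ and $V_d^\top E_{I'}V_d$ to these indices. Summing the numerators over the coordinate directions in $I\times I'$ gives

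$$
\mathrm{tr}M\,\mathrm{tr}M'-\mathrm{tr}(MM')\ge\mathrm{tr}M\,(\mathrm{tr}M'-1)\ge\tfrac3{16}|I||I'|.
$$

By symmetry within the blocks, $D_{jk}\gtrsim q\lambda_j\lambda_kj^{a-1/2}\gtrsim qh_{jk}$. ∎

Next we show that sign symmetry makes the mean update nearly linear.

**Lemma 4 (Linearization).** Suppose $\Psi(\Sigma Y\Sigma')=\Sigma\Psi(Y)\Sigma'$ for all diagonal sign matrices $\Sigma,\Sigma'$. Let $Q_{jk}=X_{jk}^2$ and assume $\|Q\|_F\le1/2$. Then $\|\Psi_{jk}(X+Z)\|_n\le C\|\Psi_{jk}(Z)\|_{2n}$. Moreover, $e_{jk}:=\mathbb E\Psi_{jk}(X+Z)-D_{jk}X_{jk}$ satisfies

$$
e_{jk}^2\le C\|\Psi_{jk}(Z)\|_2^2\,\big(Q_{jk}\|Q\|_F^2+\|Q\|_F\|Q_{j\cdot}\|\,\|Q_{\cdot k}\|\big).\tag{8}
$$

*Proof.* Let $\mathcal L_X=\exp(\langle X,Z\rangle-\|X\|_F^2/2)$. Give $\Sigma,\Sigma'$ independent uniform signs $\varepsilon,\varepsilon'$, and put

$$
\mathcal L^0=\mathbb E_{\varepsilon,\varepsilon'}\mathcal L_{\Sigma X\Sigma'},\qquad\mathcal L^{jk}=\mathbb E_{\varepsilon,\varepsilon'}[\varepsilon_j\varepsilon_k'\mathcal L_{\Sigma X\Sigma'}].
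$$

By symmetry,

$$
\mathbb E|\Psi_{jk}(X+Z)|^n=\mathbb E\big[|\Psi_{jk}(Z)|^n\mathcal L^0\big],\qquad e_{jk}=\mathbb E\big[\Psi_{jk}(Z)(\mathcal L^{jk}-X_{jk}Z_{jk})\big].
$$

Since $\mathbb E\mathcal L_X\mathcal L_{X'}=e^{\langle X,X'\rangle}$,

$$
\mathbb E(\mathcal L^0)^2=\mathbb Ee^{\varepsilon^\top Q\varepsilon'}=:z_0,\qquad\mathbb E(\mathcal L^{jk}-X_{jk}Z_{jk})^2=\mathbb E\big[\varepsilon_j\varepsilon_k'e^{\varepsilon^\top Q\varepsilon'}\big]-Q_{jk}.
$$

We bound these by the high-temperature expansion of the Ising model (cf. Fisher, 1967). Expand

$$
e^{\varepsilon^\top Q\varepsilon'}=\prod_{i,l}\cosh(Q_{il})\,(1+\varepsilon_i\varepsilon_l'\tanh Q_{il})
$$

over edge sets of the complete bipartite graph. Only sets with all degrees even contribute to $z_0$, and each is a union of edge-disjoint cycles. Hence

$$
z_0\le\exp\Big(\tfrac12\|Q\|_F^2+\sum_{m\ge2}\mathrm{tr}(QQ^\top)^m\Big)\le1+C\|Q\|_F^2.
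$$

A set contributing to the second expectation is a path from row $j$ to column $k$ together with an even set. That expectation is therefore at most

$$
z_0\sum_{m\ge0}\big(Q(Q^\top Q)^m\big)_{jk}\le z_0\big(Q_{jk}+C\|Q\|_F\|Q_{j\cdot}\|\,\|Q_{\cdot k}\|\big).
$$

Cauchy–Schwarz gives both claims. ∎

We apply the moment bound to each branch separately, and (8) to their average.

**The common recursion.** Fix an entry and omit its indices. Put $y_t=\sum_{i<t}\eta_i$. Our step sizes satisfy $\eta_t\le1$ and $\eta_tD\le1/2$, because $\sigma\ge L^{C_0}$. We have

$$
X_t=X_0\prod_{i<t}(1-\eta_iD)-\sum_{i<t}w_{it}(\zeta_i+e_i),\qquad0\le w_{it}\le2\eta_ie^{-D(y_t-y_i)}.\tag{9}
$$

Here $|X_0|\le\sigma^{-1}p^{-b}$, the weights are deterministic, and the $\zeta_i$ are martingale differences.

Each proof below establishes a bound on $X_t$ that implies $\|Q\|_F\le1/2$. Set $\zeta_i=0$ from the first time this bound fails. This does not affect (9) up to and including that time. The martingale Rosenthal inequality (Hitczenko, 1990) states that

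$$
\Big\|\sum_i\xi_i\Big\|_n\le Cn\Big(\Big\|\sum_i\mathbb E[\xi_i^2\mid\text{past}]\Big\|_{n/2}^{1/2}+\Big(\sum_i\mathbb E|\xi_i|^n\Big)^{1/n}\Big).
$$

Take $n=CL$. Suppose the conditional $L^2$ and $L^n$ norms of $\zeta_i$ are at most $v$ and $v'$. By Markov's inequality and a union bound, with probability at least $1-1/(dT)$, all entries and times satisfy

$$
\Big|\sum_{i<t}w_{it}\zeta_i\Big|\lesssim v\Big(\sum_iw_{it}^2\Big)^{1/2}+v'\max_iw_{it}.\tag{10}
$$

On this event we can argue by induction on $t$.

### B.2 Proof of Theorem 2

Let $p_*\ge1$ solve $p_*^{2b}=N\ell_{p_*}^2$, and write $\ell_*=\ell_{p_*}$. The claimed rate is of order $p_*^{2-2b}$. Choose

$$
\bar y=p_*^{2a}/\ell_*,\qquad\gamma=(\log T)/T,\qquad\eta_t=\gamma\bar y(1-\gamma)^t=\gamma(\bar y-y_t).
$$

Since $b\ge a$,

$$
\eta_0=\sigma^{-2}p_*^{2a-2b}\ell_*\log T\lesssim\sigma^{-2}\ell_*,\qquad T^{-1/2}=\sigma^{-1}\ell_*p_*^{-b}.\tag{11}
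$$

Define $\pi_t\in[1,p_*]$ by $\pi_t^{2a}/\ell_{\pi_t}=\langle y_t\rangle$. This is the scale learned by time $t$. Put

$$
\beta_t(p)=\sigma^{-1}p^{-1/2}\max\{p,\pi_t\}^{1/2-b},\qquad\nu_t(p)=\eta_t^{1/2}p^{-a}\ell_p^{-1/2}.
$$

We prove, for a suitable $\Lambda\lesssim1$, that

$$
|X_{t,jk}|\le\Lambda\big(\beta_t(p)+\nu_t(p)\mathbf 1_{\{p\le p_*\}}\big).\tag{12}
$$

Assume (12) before time $t$. The hidden factors in the next three estimates do not depend on $\Lambda$.

**Initial term.** For $p\ge\pi_t$, this term is at most $\beta_t(p)$. For $p<\pi_t$, Lemma 3 gives $1/(Dy_t)\lesssim(p/\pi_t)^{2a}$. As $b\le2a$, the term is again $\lesssim\beta_t(p)$.

**Noise term.** Use (10) with $v,v'\lesssim p^{-2a}$. Since $\eta_i=\eta_t+\gamma(y_t-y_i)$,

$$
\sum_iw_{it}^2\le C\min\{\eta_t/D+\gamma/D^2,\ \gamma\bar y^2\}.\tag{13}
$$

For $p\le p_*$, the first bound gives noise $\lesssim\nu_t(p)+1/(\ell_p\sqrt T)$. By (11), $1/(\ell_p\sqrt T)\le\sigma^{-1}p_*^{-b}\le\beta_t(p)$. For $p>p_*$, the second bound gives noise $\lesssim\sigma^{-1}(p_*/p)^{2a}p_*^{-b}\le\beta_t(p)$.

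**Nonlinear term.** At time $i<t$, the entries are bounded by

$$
H(p)=\Lambda\big(\sigma^{-1}\pi_i^{1/2-b}p^{-1/2}+\nu_i(p)\big).
$$

The function $p^{1/2}H(p)$ is nonincreasing. Summing harmonic series therefore gives

$$
\|Q_{j\cdot}\|\lesssim H(\sqrt j)^2,\qquad\|Q_{\cdot k}\|\lesssim H(\sqrt k)^2,\qquad\|Q\|_F\lesssim H(1)^2.
$$

Also $\log H$ is convex in $\log p$, so $H(\sqrt j)H(\sqrt k)\le H(1)H(p)$. By (11) and $2b-1\ge a$, we have $H(1)^2\lesssim\Lambda^2\sigma^{-2}\ell_{\pi_i}$. Thus Lemma 4 applies, and

$$
|e_i|\lesssim\Lambda^3\sigma^{-2}p^{-2a}\ell_{\pi_i}\big(\sigma^{-1}\pi_i^{1/2-b}p^{-1/2}+\nu_i(p)\big).\tag{14}
$$

For $0\le\mu\le2a$, we claim that

$$
\sum_{i<t}\eta_i\,p^{-2a}e^{-D(y_t-y_i)/2}\,\ell_{\pi_i}\pi_i^{-\mu}\lesssim\max\{p,\pi_t\}^{-\mu}.\tag{15}
$$

Note that $\ell_{\pi_i}\pi_i^{-\mu}=\pi_i^{2a-\mu}/\langle y_i\rangle$ and $\sum_i\eta_i/\langle y_i\rangle\lesssim1$. For $p\ge\pi_t$, these facts prove (15) directly.

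For $p<\pi_t$, they handle the terms with $y_i\le y_t/2$, because $p^{-2a}e^{-Dy_t/4}\lesssim\pi_t^{-2a}$. The other terms have $\pi_i\ge\pi_t/2$, and hence $\ell_{\pi_i}\le C\ell_p$. Their sum is at most $Cp^{-2a}\ell_p\pi_t^{-\mu}/D\lesssim\pi_t^{-\mu}$. This proves (15).

With $\mu=b-1/2$, (15) shows that the first part of (14) contributes $\lesssim\Lambda^3\sigma^{-2}\beta_t(p)$ to (9). For the second part there are two cases.

- If $p\le p_*$, then $e^{-D(y_t-y_i)/2}\nu_i(p)\lesssim\nu_t(p)+1/(\ell_p\sqrt T)\le\nu_t(p)+\beta_t(p)$. Apply (15) with $\mu=0$.
- If $p>p_*$, then $\nu_i(p)\le\nu_0(p_*)\lesssim\sigma^{-1}\pi_i^{-b}$. Apply (15) with $\mu=b$.

**Conclusion.** Altogether, $|X_{t,jk}|$ is at most $CL^C(1+\Lambda^3\sigma^{-2})$ times the bracket in (12). Choose $\Lambda=2CL^C$, and then take $C_0$ large enough that $\sigma^2\ge\Lambda^3$ and $\|Q\|_F\le1/2$. This closes the induction.

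Summing over entries gives

$$
\sum_{j,k}\beta_t(p)^2\lesssim\sigma^{-2}\pi_t^{2-2b},\qquad\sum_{p\le p_*}\nu_t(p)^2\le C\eta_t/\ell_*.
$$

Thus $f(W_t)\lesssim1$ at all times, and in particular $f(W_t)\le\sigma^2$. At the last step, $\pi_T\ge p_*/2$ and $\eta_T\le\eta_0/T\le\eta_0p_*^{-2a}$. Hence $f(W_T)\lesssim p_*^{2-2b}$. ∎

### B.3 Proof of Theorem 3

Given $G_t$, the direction has mean $G_t$. Therefore $D=\lambda_j\lambda_k$ and $e_i=0$. By Lemmas 3(a) and 4, applied to each branch, (10) holds with $v\lesssim p^{-2a}/\sqrt q$ and $v'\lesssim p^{-2a}/q$ as long as $\|X_i\|_F^2\le1/2$.

Use the schedule of B.2 with $p_*^{2b}=qN$ and $\bar y=p_*^{2a}$. Then $\eta_0/q\lesssim\sigma^{-2}$ and $(qT)^{-1/2}=\sigma^{-1}p_*^{-b}$. Combine (13) with $\max_iw_{it}\le C\min\{\eta_t+\gamma/D,\ \gamma\bar y\}$. The noise term is

$$
\lesssim(\eta_t/q)^{1/2}p^{-a}+(qT)^{-1/2}\quad(p\le p_*),\qquad\lesssim\sigma^{-1}p^{-b}\quad(p>p_*).
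$$

Every entry is thus $\lesssim\sigma^{-1}p^{-a}$. This gives $\|X_t\|_F\lesssim\sigma^{-1}$ and closes the induction.

At time $T$ we have $\eta_T/q\lesssim1/T$. For $p\le p_*$, the initial term is $\lesssim\sigma^{-1}p^{-b}(p/p_*)^{2a}\le(qT)^{-1/2}$. These entries contribute $\lesssim\min\{p_*,d\}^2/(qN)$ to the loss. Entries with $p>p_*$ exist only if $p_*<d$, and they contribute $\lesssim p_*^{2-2b}=p_*^2/(qN)$. ∎

### B.4 Proof of Theorem 4

Put $\mu=(b-1)/(2a)<1$ and $\kappa=\max\{1,4/(2a+1)\}<2$. Choose $\bar y=N^{1/(\kappa+2\mu)}$ and the constant step $\eta=\bar y/T\le\sigma^{-2}$. We prove by induction that

$$
\|X_t\|_F\le\Lambda\sigma^{-1}\langle y_t\rangle^{-\mu}.
$$

**Initial term.** Since $D_{jk}\gtrsim h_{jk}\ge p^{-2a}$, its squared Frobenius norm is

$$
\lesssim\sigma^{-2}\sum_{j,k}p^{-2b}\min\{1,p^{2a}/\langle y_t\rangle\}^2\lesssim\sigma^{-2}\langle y_t\rangle^{-2\mu}.
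$$

**Noise term.** At most $Cx^{4/(2a+1)}$ pairs have $h_{jk}\ge1/x$. By (10) and dyadic summation, the squared norm of the noise term is

$$
\lesssim\eta\sum_{j,k}h_{jk}\min\{1,h_{jk}\bar y\}\lesssim\eta\bar y^{\kappa-1}=\sigma^{-2}\bar y^{-2\mu}.
$$

**Nonlinear term.** Summing (8) over entries gives $\sum_{j,k}e_{jk}^2/h_{jk}^2\lesssim\|X\|_F^6$. Also $h_{jk}e^{-D_{jk}y}\lesssim1/\langle y\rangle$. The norm of the nonlinear term is therefore

$$
\lesssim\Lambda^3\sigma^{-3}\sum_{i<t}\eta\,\langle y_t-y_i\rangle^{-1}\langle y_i\rangle^{-\mu}\lesssim\Lambda^3\sigma^{-3}\langle y_t\rangle^{-\mu}.
$$

The last step follows by splitting the sum at $y_i=y_t/2$.

The induction closes as in B.2. Hence $f(W_T)\lesssim\bar y^{-2\mu}=N^{-(b-1)/(b-1+a\kappa)}$, and $a\kappa-1=a'$. ∎

## C Limitations

The results concern one square layer with a quadratic loss, and we have run no experiments. Gaussian noise is a substantive assumption. For example, a minibatch gradient that already has rank at most $r$ loses nothing under truncation.

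Theorem 1 does not cover methods that read the discarded residual, such as error feedback. The upper bounds need Assumption 4, period $K=1$ and the stated ranges of $b$. The lower bound holds for longer periods, but may not be sharp there. We do not claim that the bound for random projection or the exponent in Theorem 4 is tight.
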